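# A BAIRE CATEGORY VERSION OF THE WEIERSTRASS THEOREM FOR BIFUNCTIONS AND SOLUTION EXISTENCE IN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weierstrass theorem of Khanh and Quan solves the equilibrium problem for a cyclically anti-quasimonotone bifunction on a compact space when the level sets in the first variable are closed. We weaken the closedness assumption. It suffices that, near each nonsolution, improvements be offered by a lower semicontinuous map with nonempty open values in a second countable Baire parameter space. The parameter continuously determines new values for all, or only some, of the coordinates. No improving point, and no finite set of such points, has to serve a whole neighborhood. When all coordinates are replaced, we relax lower semicontinuity further and identify the admissible parameter spaces exactly: no nonempty open subset may be covered by a chain of nowhere dense sets. In that setting we also characterize solvability without any cyclic assumption. Applications concern quasi-equilibrium problems and games without improvement cycles, whose constraint or preference maps are lower semicontinuous and have values with dense interior.

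**Key words.** Weierstrass theorem for bifunctions, cyclic anti-quasimonotonicity, maximal elements, Baire category, quasi-equilibrium problems, generalized games

**AMS subject classifications.** 49J27, 49J53, 54E52, 90C47, 91A10

## 1. Introduction

Given a bifunction $\Phi:X\times X\to\mathbb R$, the equilibrium problem asks for $\bar x\in X$ such that $\Phi(\bar x,y)\ge0$ for all $y\in X$. We call such a point a *solution*, and we say that $y$ *improves* $x$ if $\Phi(x,y)<0$. Khanh and Quan call $\Phi$ *cyclically anti-quasimonotone* if every cycle $x_1,\dots,x_m,x_{m+1}=x_1$ has an index $i$ with $\Phi(x_i,x_{i+1})\ge0$. Their main result needs no convexity.

THEOREM 1.1 (see [9, Theorem 2.7]). *Let $X$ be a nonempty compact space and $\Phi$ be cyclically anti-quasimonotone. If $\operatorname{lev}_\ge\Phi(\cdot,y):=\{x\mid\Phi(x,y)\ge0\}$ is closed for each $y$, then a solution exists.*

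In the language of relations, this is the maximal-element theorem of Bergstrom [2] and Walker [18]. Several related results go further.

- Closedness can be relaxed to transfer closedness [17] or intersectional closedness [12].
- The cyclic assumption can be replaced by the finite intersection property of the level sets; see Nessah and Tian [13] and Cotrina and Svensson [5].
- Other criteria, such as those of Wallace [19] and Campbell and Walker [3], give a solution on every nonempty compact subset. Quartieri [15] unifies criteria of this type through right traces.
- Kukushkin [10] treats games without improvement cycles in which a profitable deviation remains profitable at nearby profiles. There an improvement replaces only one coordinate.

There are also conditions equivalent to solvability [1], which necessarily hold in every solvable problem. Our concern is which local regularity of $\Phi$ forces solvability.

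Closedness, transfer closedness, and the condition in [10] all provide a fixed point, or a fixed deviation, that improves a whole neighborhood. Compactness then reduces the problem to a finite one. This reduction fails if the improvement sets are merely lower semicontinuous. For instance, $\{y\mid\cos(2\pi y/x)<0\}$ becomes dense as $x\downarrow0$, yet it misses any prescribed finite set for arbitrarily small $x$.

In this paper we prove existence without that reduction. Theorem 2.7 replaces the fixed improving point by a lower semicontinuous map with nonempty open values in a second countable Baire space, acting on any set of coordinates. It contains Theorem 1.1, its transfer version, the criteria with closed upper sets or closed right traces, and the fixed-deviation case of [10]. Example 2.9 satisfies our assumptions and none of those conditions, and its level sets are not intersectionally closed. For improvements that replace all coordinates, Theorem 3.2 determines exactly which parameter spaces can be used, and Corollary 3.5 extends the finite intersection criterion on compact spaces.

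Some ingredients are borrowed. Minimal closed invariant sets are classical in dynamics and are used for lower semicontinuous dominance maps in [6]. That overwriting coordinates erases the past underlies [10]. Playing a countable dense set against a generic point comes from the study of free sets for nowhere dense set mappings [7], and Lemma 2.4 adapts the proof of the Kuratowski–Ulam theorem [14]. The main new step is Proposition 2.6, which turns approximate recurrence into an exact cycle without any measurability assumption.

Section 2 proves the main theorem. Section 3 gives the equivalences, section 4 the applications, and section 5 some remarks on what is left open.

No separation axiom is assumed unless stated. A map $G:U\rightrightarrows Z$ is *lower semicontinuous* (lsc) if $\{x\mid G(x)\cap B\ne\emptyset\}$ is open for every open $B\subseteq Z$. A space is *Baire* if no nonempty open subset is covered by countably many nowhere dense sets. Complete metric spaces and compact Hausdorff spaces are Baire.

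## 2. The Weierstrass theorem for bifunctions

Let $X$ be a nonempty subspace of a product $\mathbb X=\prod_{i\in I}X_i$ of topological spaces. This is no restriction, since $I$ may be a singleton. Closures of subsets of $X$ are taken in $X$. Put
$$P(x):=\{y\in X\mid\Phi(x,y)<0\}.$$
Write $x\prec y$ if there are $x=x_0,x_1,\dots,x_m=y$, with $m\ge1$, such that $x_t\in P(x_{t-1})$ for all $t$. Write $x\preceq y$ if $x\prec y$ or $x=y$, and set $R(x):=\{y\mid x\preceq y\}$.

Then $x$ is a solution exactly when $P(x)=\emptyset$, and $\Phi$ is cyclically anti-quasimonotone exactly when $x\prec x$ never holds. Every map $P:X\rightrightarrows X$ comes from a bifunction, namely the one equal to $-1$ on its graph and to $0$ elsewhere. We therefore describe examples through $P$.

DEFINITION 2.1. *An* improvement rule *is a tuple $\rho=(U,J,Z,\pi,G)$ with the following properties.*

(i) *The* domain *$U\subseteq X$ is open, and $J\subseteq I$ is nonempty.*

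(ii) *$Z$ is a second countable Baire space, and $\pi:Z\to\prod_{i\in J}X_i$ is continuous.*

(iii) *$G:U\rightrightarrows Z$ is lsc and has nonempty open values.*

(iv) *Let $\rho(x,z)\in\mathbb X$ be obtained from $x$ by replacing its $J$-coordinates with $\pi(z)$. For $x\in U$ and $z\in G(x)$, one has $\rho(x,z)\in X$ and $x\prec\rho(x,z)$.*

A passage from $x$ to $\rho(x,z)$ as in (iv) is a *step* of $\rho$. A set is *invariant* under a family of rules if no step of these rules leaves it. A rule is *constant* if $Z$ is a singleton.

The next notion is a local form of the hypothesis of Zorn's lemma. It allows order-theoretic criteria to be used at some points and rules at others.

DEFINITION 2.2. *A point $x$ is* inductive *if every nonempty $\preceq$-chain $C$ with $x\in\bigcap_{c\in C}\operatorname{cl}R(c)$ has an upper bound in $X$.*

PROPOSITION 2.3.

(a) *If some $y$ satisfies $x'\prec y$ for all $x'$ near $x$, then $x$ lies in the domain of a constant rule. This holds at every nonsolution when the level sets are closed or transfer closed.*

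(b) *If $X$ is a second countable Baire space and $P$ is lsc with open values, then every nonsolution lies in the domain of a rule.*

(c) *If $\operatorname{cl}R(b)\subseteq R(a)$ whenever $a\prec b$, then every point is inductive. This holds if all sets $R(b)$ are closed, or if all right-trace sets $T(b):=\{y\mid a\prec y\text{ for every }a\prec b\}$ are closed.*

*Proof.* (a) Take $J=I$ and $Z=\{y\}$. Transfer closedness means that each nonsolution lies outside the closure of some level set, which gives the required $y$.

(b) Take $U=\{x\mid P(x)\neq\emptyset\}$, $J=I$, $Z=X$, $G=P$, and let $\pi$ be the inclusion.

(c) Let $C$ and $x$ be as in Definition 2.2. A greatest element of $C$ is an upper bound. If there is none, each $a\in C$ has some $b\in C$ with $a\prec b$, so $x\in\operatorname{cl}R(b)\subseteq R(a)$. Then $x$ is an upper bound. The last assertion follows from $R(b)\subseteq T(b)\subseteq R(a)$ for $a\prec b$. ∎

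The parameters of several consecutive steps need not form an open set. They do have the following weaker property. For $A\subseteq Z_1\times\dots\times Z_m$ with $m>1$, let $A[z_1]\subseteq Z_2\times\dots\times Z_m$ be the section at $z_1$, and put
$$A^-(W):=\{z_1\mid A[z_1]\cap W\ne\emptyset\}.$$
For $m=1$, *stepwise open* means open. For $m>1$, call $A$ *stepwise open* if every section $A[z_1]$ is stepwise open and $A^-(W)$ is open for every open $W$. By induction, arbitrary unions of stepwise open sets are stepwise open.

LEMMA 2.4. *Let $Z_1,\dots,Z_m$ be second countable Baire spaces.*

(a) *If $D_t$ is dense in $Z_t$ for each $t$, then every nonempty stepwise open set meets $D_1\times\dots\times D_m$.*

(b) *Nonempty stepwise open sets $A_1,A_2,\dots$ with the same closure have a common point.*

*Proof.* We use induction on $m$. For $m=1$, (a) is clear. In (b), the sets $A_1\setminus A_n\subseteq\operatorname{cl}A_n\setminus A_n$ are nowhere dense, so they do not cover the open set $A_1$.

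Let $m>1$ and $W_0:=Z_2\times\dots\times Z_m$. For (a), choose $z_1\in D_1\cap A^-(W_0)$ and apply the induction hypothesis to $A[z_1]$.

For (b), fix a countable base $\mathcal W$ of $W_0$ with $W_0\in\mathcal W$. An open $B\subseteq Z_1$ meets $A_n^-(W)$ exactly when $B\times W$ meets $A_n$, and this does not depend on $n$. Hence the open sets $A_n^-(W)$ have a common closure $F(W)$. Choose $z_1\in A_1^-(W_0)$ outside the countably many nowhere dense sets
$$F(W)\setminus A_n^-(W),\qquad W\in\mathcal W,\ n\ge1.$$
For every $n$ and $W\in\mathcal W$, the section $A_n[z_1]$ meets $W$ if and only if $z_1\in F(W)$. Thus these sections are nonempty and have the same closure. By induction they have a common point. ∎

A *word* is a finite sequence $w=(\rho_1,\dots,\rho_m)$, $m\geq1$, of rules $\rho_t=(U_t,J_t,Z_t,\pi_t,G_t)$, with repetitions allowed. For $x\in X$, let $A_w(x)$ be the set of $(z_1,\dots,z_m)$ for which the recursion
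$$x_0=x,\qquad x_{t-1}\in U_t,\quad z_t\in G_t(x_{t-1}),\quad x_t=\rho_t(x_{t-1},z_t)\qquad(1\le t\le m)\tag{2.1}$$
can be carried out.

LEMMA 2.5.

(a) *For a rule $\rho$ and open sets $B\subseteq Z$ and $O\subseteq X$, the set*
$$\{x\in U\mid\rho(x,z)\in O\text{ for some }z\in G(x)\cap B\}$$
*is open.*

(b) *The closure of an invariant set is invariant.*

(c) *For each word $w$, the map $A_w$ is lsc on $X$ and has stepwise open values.*

*Proof.* (a) Let $x$ belong to this set, with witness $z$. Write $O=X\cap O'$ with $O'$ open in $\mathbb X$. The map $\rho:U\times Z\to\mathbb X$ is continuous, so there are open neighborhoods $V\subseteq U$ of $x$ and $B'\subseteq B$ of $z$ with $\rho(V\times B')\subseteq O'$. The points $x'\in V$ with $G(x')\cap B'\ne\emptyset$ form a neighborhood of $x$ inside the set.

(b) Let $E$ be invariant, and let a step lead from $x\in\operatorname{cl}E$ to $y$. For every open $O\ni y$, part (a) gives a step of the same rule from a point of $E$ into $O$. Hence $O$ meets $E$.

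(c) For $m=1$, the map $A_w$ equals $G_1$ on $U_1$ and is empty elsewhere. Let $m>1$, and assume the assertion for $w'=(\rho_2,\dots,\rho_m)$. For open $W\subseteq Z_2\times\dots\times Z_m$, the set $O:=\{y\mid A_{w'}(y)\cap W\neq\emptyset\}$ is open. For $x\in U_1$,
$$A_w(x)^-(W)=\{z\in G_1(x)\mid\rho_1(x,z)\in O\},$$
which is open. Each section of $A_w(x)$ is empty or is a value of $A_{w'}$. So $A_w(x)$ is stepwise open; it is empty if $x\notin U_1$. The same formula and (a) show that $\{x\mid A_w(x)\cap(B\times W)\neq\emptyset\}$ is open for open $B$. Hence $A_w$ is lsc. ∎

PROPOSITION 2.6 (closing a cycle). *Let $\mathcal R$ be a family of rules. Let $L\subseteq X$ be nonempty, closed, compact, invariant under $\mathcal R$, and covered by the domains of the rules in $\mathcal R$. Then $x^*\prec x^*$ for some $x^*\in L$.*

*Proof.* All steps below are steps of rules in $\mathcal R$. By compactness we may assume that $\mathcal R$ is finite.

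*A minimal set.* By compactness and Zorn's lemma, $L$ contains a minimal nonempty closed invariant set $M$. For $x\in M$, let $E(x)\subseteq M$ consist of the points reached from $x$ in zero or more steps. Lemma 2.5(b) and minimality give
$$\operatorname{cl}E(x)=M\quad\text{for all }x\in M.\tag{2.2}$$

*A word whose endpoint does not depend on its starting point.* Let $\mathcal K$ consist of the rules in $\mathcal R$ whose domains meet $M$. Only these rules can be used in $M$. By (2.2), the domain of each of them can be reached from every point of $M$. Fix $a\in M$. Reaching these domains in turn, and using each rule on arrival, gives a word $w=(\rho_1,\dots,\rho_m)$ with
$$A_w(a)\ne\emptyset,\qquad\{\rho_1,\dots,\rho_m\}=\mathcal K.$$

Put $J^*=\bigcup_tJ_t$. Every point of $E(a)$ agrees with $a$ outside $J^*$. Consequently, if $y\in E(a)$ and $z\in A_w(y)$, the endpoint of (2.1) started at $y$ depends only on $z$. We denote it by $e(z)$. Explicitly, its $i$th coordinate is $a_i$ for $i\notin J^*$. For $i\in J^*$, it is the $i$th coordinate of $\pi_t(z_t)$, where $t$ is the last index with $i\in J_t$.

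*Parameter sets with a common closure.* For $x\in E(a)$, put
$$A(x):=\bigcup_{y\in E(x)}A_w(y).$$
This set is stepwise open by Lemma 2.5(c), and it is contained in $A(a)$. Moreover,
$$z\in A(x)\ \Longrightarrow\ e(z)\in E(a)\ \text{ and }\ x\prec e(z).\tag{2.3}$$
An open set $\Omega$ meets $A(x)$ exactly when the open set $\{y\mid A_w(y)\cap\Omega\ne\emptyset\}$ meets $E(x)$. By (2.2), this happens exactly when that open set meets $M$, a condition independent of $x$. Hence all the sets $A(x)$, $x\in E(a)$, have the same closure. They are nonempty because $A(a)$ is.

*The cycle.* Choose countable dense sets $D_t\subseteq Z_t$, and put
$$D:=D_1\times\dots\times D_m,\qquad H:=\{e(d)\mid d\in D\cap A(a)\}.$$
The set $H$ is a countable subset of $E(a)$, and it is nonempty by Lemma 2.4(a). Lemma 2.4(b) gives $z\in\bigcap_{h\in H}A(h)$. By (2.3), the point $x^*:=e(z)$ lies in $E(a)$ and satisfies $h\prec x^*$ for all $h\in H$. Lemma 2.4(a) now gives $d\in D\cap A(x^*)$. Then $e(d)\in H$, and $x^*\prec e(d)\prec x^*$. ∎

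THEOREM 2.7 (Weierstrass theorem with improvement rules). *Let $\Phi$ be cyclically anti-quasimonotone. Assume that every nonsolution lies in the domain of an improvement rule or is inductive.*

(a) *Whenever $\operatorname{cl}R(x_0)$ is compact, it contains a solution. In particular, if $X$ is compact, there is $\bar x\in X$ with $\inf_{y\in X}\Phi(\bar x,y)\ge0$. If also $\Phi(\bar x,\bar x)=0$, then $\bar x$ minimizes $\Phi(\bar x,\cdot)$.*

(b) *Suppose that $X$ is compact and that the domains of a family $\mathcal R$ of rules cover all nonsolutions. Then the solution set is closed. For every open $W$ containing it, there is $N$ such that every point of $X$ can be moved into $W$ by at most $N$ steps of rules in $\mathcal R$.*

*Proof.* (a) The relation $\preceq$ is a partial order. Take a maximal chain $C$ in $R(x_0)$, and put
$$L:=\bigcap_{c\in C}\operatorname{cl}R(c).$$
The sets in this intersection are nested nonempty closed subsets of $\operatorname{cl}R(x_0)$. So $L$ is nonempty, closed, and compact. Each $R(c)$ is invariant under all rules, and hence so is $L$, by Lemma 2.5(b). Since there is no cycle, Proposition 2.6 gives a point $x\in L$ lying in no domain.

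If $x$ is a solution, we are done. Otherwise $x$ is inductive, so $C$ has an upper bound $u$, and $u\in R(x_0)$. Any $v\in P(u)$ would give a strictly larger chain $C\cup\{v\}$. Thus $u$ is a solution.

(b) A domain contains no solution, so the solution set is the complement of the union of the domains and is closed. Given $x$, let $L$ be the closure of the set reached from $x$ by zero or more steps of $\mathcal R$. By Lemma 2.5(b) and Proposition 2.6, $L$ contains a solution. Hence finitely many steps lead from $x$ into $W$.

Let $W_n$ consist of the points from which at most $n$ steps suffice. These sets are open by Lemma 2.5(a) and induction. They increase and cover $X$, so one of them equals $X$. ∎

Theorem 1.1 is the case of constant rules with $J=I$. It applies when $x\mapsto\Phi(x,\cdot)$ is pointwise upper semicontinuous. The next consequence uses upper semicontinuity in the epigraphical sense instead.

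COROLLARY 2.8. *Let $X$ be a compact metric space, $\Phi$ be cyclically anti-quasimonotone, and each $\Phi(x,\cdot)$ be upper semicontinuous. Suppose that whenever $x_n\to x$ and $y\in X$, there are $y_n\to y$ with*
$$\limsup_n\Phi(x_n,y_n)\le\Phi(x,y).$$
*Then a solution exists.*

*Proof.* The values of $P$ are open. If $y\in P(x)$, then $y_n\in P(x_n)$ for large $n$, so $P$ is lsc. Apply Proposition 2.3(b) and Theorem 2.7. ∎

*Example* 2.9. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\theta$ be irrational, and let $X=([0,1]\cup[2,3])\times\mathbb T$. Put
$$G(0)=[2,3],\qquad G(a)=\{b\in[2,3]\mid\cos(2\pi b/a)<0\}\quad(0<a\le1).$$
Define $P(a,s)=\emptyset$ for $a\in[2,3]$, and
$$P(a,s)=(G(a)\times\{s\})\cup\{(a,s+\theta)\}\quad\text{for }a\in[0,1].$$
There is no cycle. For $a>0$, the set $G(a)$ is open in $[2,3]$ and meets every subinterval of length $a$. So $G$ is lsc at $0$, and it is lsc elsewhere by continuity. It defines a rule with $J=\{1\}$ whose domain is the set of all nonsolutions. Theorem 2.7 therefore applies. Now fix $p=(0,s_0)$.

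(a) *No finite family of constant replacements works near $p$.* Let $B\subseteq[0,1]\cup[2,3]$ and $S\subseteq\mathbb T$ be finite. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $q$ with $\operatorname{dist}(qb,\mathbb Z)<1/4$ for all $b\in B$. Then $G(1/q)\cap B=\emptyset$. Choose $s$ near $s_0$ with $s+n\theta\notin S$ for all $n\ge0$. Replacing either or both coordinates of $(1/q,s)$ by elements of $B$ and $S$, respectively, never gives a $\prec$-successor.

In particular, $p$ lies in the closure of every level set, but not in the closure of the solution set. Transfer closedness and intersectional closedness both fail, even for the transitive closure of $P$.

(b) *The point $p$ is not inductive.* The chain $\{(0,s_0+n\theta)\mid n\ge0\}$ has no upper bound, although every tail is dense in $\{0\}\times\mathbb T$.

(c) *The problem restricted to the compact set $\{0\}\times\mathbb T$ has no solution.* So no criterion giving solutions on all nonempty compact subsets applies.

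*Remark* 2.10. The assumptions on $G$ and $Z$ cannot simply be omitted. In each case below, $X$ is compact, $G=P$, and there is neither a cycle nor a solution.

- *Open values.* Take $X=Z=\mathbb T$ and $P(s)=\{s+\theta\}$.
- *Lower semicontinuity.* Take $X=Z=[0,1]$, $P(0)=\,]0,1[$, and $P(x)=\,]0,x[$ for $x>0$.
- *The Baire assumption.* Take $X=[0,1]$ and $Z=\mathbb Q\cap[0,1]=\{q_1,q_2,\dots\}$. Put $P(q_n)=\{q_k\mid k>n\}$, and $P(x)=Z$ for irrational $x$.

For second countability, see Example 3.3(b).

## 3. Equivalent conditions

When an improvement replaces all coordinates, both lower semicontinuity and second countability can be relaxed. The exact requirement on the parameter space concerns covers by nowhere dense sets, a classical subject in general topology (see, e.g., [16]).

DEFINITION 3.1.

(a) *A space $Z$ is* chain-Baire *if no nonempty open subset is covered by a family of nowhere dense sets that is totally ordered by inclusion.*

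(b) *For an arbitrary map $\pi:Z\to X$, put $O(x):=\operatorname{int}\{z\in Z\mid x\prec\pi(z)\}$. A point $x$ is* $\pi$-stable *if, for every net $x_\alpha\to x$, the set*
$$\operatorname{Ls}O(x_\alpha):=\bigcap_\alpha\operatorname{cl}\bigcup_{\beta\ge\alpha}O(x_\beta)$$
*has nonempty interior in $Z$.*

Stability only prevents the improvement sets from collapsing to a nowhere dense set. It holds at $x$ if some lsc map $G$ with nonempty open values satisfies $G(x')\subseteq O(x')$ near $x$, because then $G(x)\subseteq\operatorname{Ls}O(x_\alpha)$. It also holds, with $Z$ finite and discrete, if one finite set contains a successor of every point near $x$.

THEOREM 3.2. *For a nonempty topological space $Z$, the following are equivalent.*

(a) *$Z$ is chain-Baire.*

(b) *For all $X$, $\Phi$, and $\pi:Z\to X$, every $\pi$-stable point is inductive.*

(c) *A solution exists whenever $X$ is compact, $\Phi$ is cyclically anti-quasimonotone, and every nonsolution is $\pi$-stable for some $\pi:Z\to X$.*

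*If $Z$ is compact, they are also equivalent to the following.*

(d) *Every cyclically anti-quasimonotone bifunction on $Z\times Z$ for which $P$ is lsc with open values has a solution.*

*Proof.* ((a) implies (b).) Let $x$ be $\pi$-stable and $C$ be as in Definition 2.2. For $c\in C$ and each open neighborhood $V$ of $x$, choose $x_{c,V}\in R(c)\cap V$. Direct these pairs by increasing $c$ and decreasing $V$. The resulting net converges to $x$.

For each $c$, the net is eventually in $R(c)$, and $O(x')\subseteq O(c)$ for $x'\in R(c)$. Stability therefore gives a nonempty open set $B\subseteq\bigcap_c\operatorname{cl}O(c)$. The sets $B\setminus O(c)$ are nowhere dense and form a chain. So some $z\in B$ belongs to every $O(c)$, and $\pi(z)$ is an upper bound of $C$.

((b) implies (c).) Apply Theorem 2.7.

((c) implies (d).) With $\pi$ the identity and $G=P$, every nonsolution is $\pi$-stable.

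(Each of (c) and (d) implies (a).) Suppose that a chain of nowhere dense sets covers a nonempty open set $V$. We may take its members closed. For each $z\in V$, choose a member $F_z$ containing $z$. Define
$$P(z)=V\setminus F_z\quad(z\in V),\qquad P(z)=V\quad(z\notin V).$$
If $z\in V$ and $y\in P(z)$, then $F_y\not\subseteq F_z$, so $F_z\subsetneq F_y$. Hence there is no cycle. Every value of $P$ is open and dense in $V$, so there is no solution. For the same reason, $P$ is lsc into $Z$ for any topology on its domain.

If $Z$ is compact, this contradicts (d). In general, let $X$ be the set $Z$ with any compact topology, and let $\pi$ be the identity. Every point is $\pi$-stable, contrary to (c). ∎

By (b) and Theorem 2.7, the chain-Baire space may vary from point to point, and stable points may be combined with domains of rules.

*Example* 3.3. (a) Every separable Baire space is chain-Baire. Indeed, suppose that a chain of closed nowhere dense sets covers a nonempty open set $V$. Choose countably many members $F_n$ covering a countable dense subset of $V$. No member contains all the $F_n$, since it would then contain $V$. Hence every member lies in some $F_n$. So the $F_n$ cover $V$, a contradiction. In particular, Theorem 3.2(d) holds on every separable compact Hausdorff space.

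(b) On the closed unit ball of a Hilbert space with the weak topology, Theorem 3.2(d) holds if and only if the Hilbert space is separable. Sufficiency follows from (a). In the nonseparable case, take an orthonormal family $(e_\xi)_{\xi<\omega_1}$. For $\eta<\omega_1$, let $F_\eta$ consist of the points of the ball orthogonal to all $e_\xi$ with $\xi\ge\eta$. These weakly closed sets increase. They cover the ball, since each vector has only countably many nonzero coefficients. They are nowhere dense, since $(1-t)x+te_\eta\notin F_\eta$ for $x\in F_\eta$ and $0<t<1$.

We now remove the cyclic assumption. The maximal classes used below are those of Kalai and Schmeidler [8]. Their finiteness is analogous to that of invariant control sets [4].

THEOREM 3.4. *Let $X$ be compact. Assume that every nonsolution is $\pi$-stable for some map $\pi$ from a chain-Baire space into $X$. Then a solution exists if and only if, for every finite $T\subseteq X$, some $x\in X$ satisfies $x\not\prec t$ for all $t\in T$.*

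*Proof.* A solution serves for every $T$. Suppose that there is no solution. By Theorem 3.2, all points are inductive. By compactness, $\bigcap_{c\in C}\operatorname{cl}R(c)\neq\emptyset$ for each nonempty chain $C$, so $C$ has an upper bound.

Zorn's lemma for preorders now gives, above each point, a point $u$ such that $u\preceq y$ implies $y\preceq u$. For such $u$, the set $R(u)$ is its equivalence class. Since $P(u)\neq\emptyset$, we have $u\prec u$.

Suppose that there are infinitely many distinct classes $R(u_n)$ of this kind. A subnet of $(u_n)$ converges to a point, which is $\pi$-stable for some $\pi$. The corresponding open sets $O(u_n)\subseteq\pi^{-1}(R(u_n))$ are pairwise disjoint. Stability gives a nonempty open set $B$ contained in $\operatorname{cl}\bigcup_{k>n}O(u_k)$ for every $n$. Then $B$ meets some $O(u_n)$, and the open set $B\cap O(u_n)$ meets some $O(u_k)$ with $k>n$. This is impossible.

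So there are finitely many such classes. Let $T$ contain one point of each. Every $x$ satisfies $x\preceq t\prec t$ for some $t\in T$. ∎

COROLLARY 3.5. *Let $X$ be compact, and let $\mathcal R$ be a family of rules with $J=I$ whose domains cover the nonsolutions. A solution exists if and only if, for all finite $\mathcal R_0\subseteq\mathcal R$ and finite $T\subseteq X$, there is a point from which no nonempty sequence of steps of $\mathcal R_0$ ends in $T$.*

*Proof.* No step starts at a solution, which proves necessity. If there is no solution, choose a finite $\mathcal R_0$ whose domains cover $X$. Let $P'(x)$ consist of the points reached from $x$ in one step of $\mathcal R_0$. In each of these rules, restrict $\pi$ to the open set $\bigcup_xG(x)$. This set is chain-Baire by Example 3.3(a), and $\pi$ maps it into $X$. Every point of the domain is then $\pi$-stable for $P'$. Since $P'$ has nonempty values, Theorem 3.4 gives a finite $T$ violating the condition. ∎

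For closed level sets, take the constant rules with value $y$ and domain $X\setminus\operatorname{lev}_\ge\Phi(\cdot,y)$. The condition in Corollary 3.5 is then exactly the finite intersection property, and we recover the compact case of the criterion in [5].

For nonconstant rules, that property alone is insufficient. On $X=[0,1]$, put $P(0)=X$ and $P(x)=\{y\mid\cos(2\pi y/x)<0\}$ for $x>0$. As in Example 2.9, $P$ is lsc with open values and the level sets have the finite intersection property. Yet there is no solution.

The next example shows that when only some coordinates are replaced, lower semicontinuity cannot be relaxed to the absence of collapse.

*Example* 3.6. Let $X=X_1\times X_2$ with $X_1=X_2=[0,1]\times\{0,1\}$. At $x=((s_1,b_1),(s_2,b_2))$, let $i=1$ if $b_1=b_2$, and $i=2$ otherwise. Let $\tau=s_{3-i}$ if this number is positive, and $\tau=1$ otherwise. Let $\delta_\tau(s)=\operatorname{dist}(s,\tau\mathbb Z)$ if this distance is positive, and $\delta_\tau(s)=1$ otherwise. The points of $P(x)$ are obtained by replacing the $i$th coordinate with an element of the nonempty open set
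$$G(x)=\big(]0,\tau[\,\times\{1-b_i\}\big)\cup\big(\{s\in[0,1]\mid\delta_\tau(s)<\delta_\tau(s_i)\}\times\{b_i\}\big).$$
Every improvement decreases $(\tau,\delta_\tau(s_i))$ lexicographically. So there is neither a cycle nor a solution.

Nevertheless, these sets never collapse. Every net has a subnet on which $i$ and $b_i$ are constant and $\tau$ converges to some $\tau_0$. The upper limit of the sets $G(x)$ along it contains $]0,\tau_0[\,\times\{1-b_i\}$ if $\tau_0>0$, and $[0,1]\times\{b_i\}$ if $\tau_0=0$.

## 4. Existence of solutions

We say that a set $A$ has *dense interior* if $A\subseteq\operatorname{cl}\operatorname{int}A$. This property is preserved by intersection with an open set. If an lsc map has values with dense interior, then taking interiors gives an lsc map with the same domain, because $A$ and $\operatorname{int}A$ meet the same open sets.

### 4.1. Quasi-equilibrium problems

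Let $X$ be a nonempty weakly compact subset of a separable Banach space, not necessarily convex. Let $Z$ denote $X$ with the norm topology. Given $f:X\times X\to\mathbb R$ and $K:X\rightrightarrows X$, consider the problem

(QEP) find $\bar x\in K(\bar x)$ such that $f(\bar x,y)\ge0$ for all $y\in K(\bar x)$.

Put $F=\{x\mid x\in K(x)\}$. A *move* goes from $x$ to some $y\in K(x)$, provided that $x\notin F$ or $f(x,y)<0$.

COROLLARY 4.1. *Assume the following.*

(i) *$F$ is weakly closed, each $K(x)$ is nonempty with dense interior in $Z$, and each $f(x,\cdot)$ is upper semicontinuous on $Z$.*

(ii) *If $x_n\to x$ weakly and $y\in K(x)$, there are $y_n\in K(x_n)$ converging to $y$ in norm with $\limsup_nf(x_n,y_n)\le f(x,y)$.*

(iii) *There is no cycle of one or more moves.*

*Then* (QEP) *has a solution.*

*Proof.* Give $X$ the weak topology, which is metrizable. The space $Z$ is separable and complete. Let $P(x)$ be the set of endpoints of moves from $x$. By (i), it has dense interior in $Z$.

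Let $x_n\to x$ weakly and $y\in P(x)$, and take $y_n$ from (ii). If $x\notin F$, then eventually $x_n\notin F$. If $x\in F$, then eventually $f(x_n,y_n)<0$. In both cases $y_n\in P(x_n)$ for large $n$, so $P:X\rightrightarrows Z$ is lsc.

Thus $G=\operatorname{int}_ZP$ and the identity $Z\to X$ define a rule on $\{x\mid P(x)\ne\emptyset\}$. Theorem 2.7 gives $\bar x$ with $P(\bar x)=\emptyset$. Since $K(\bar x)\neq\emptyset$, this point lies in $F$ and solves (QEP). ∎

Unlike [9, Theorem 3.7], this result does not require the improvement map to have open inverse values.

### 4.2. Noncooperative games

Let $I$ be any nonempty set of players, let each $X_i$ be a nonempty compact metric space, and let $X=\prod_iX_i$. Player $i$ has a preference map $P_i:X\rightrightarrows X_i$. A *unilateral improvement* replaces $x_i$ with an element of $P_i(x)$. An *equilibrium* is a point at which all $P_i$ are empty.

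COROLLARY 4.2. *Assume that each $P_i$ is lsc and has values with dense interior, and that there is no cycle of one or more unilateral improvements. Then an equilibrium exists. Moreover, every open set containing all equilibria can be reached from every profile by a uniformly bounded number of unilateral improvements.*

*Proof.* Let $P(x)$ consist of all unilateral improvements of $x$. For each $i$, use the rule with domain $\{x\mid P_i(x)\ne\emptyset\}$, $J=\{i\}$, $Z=X_i$, $\pi$ the identity, and $G=\operatorname{int}P_i$. Apply Theorem 2.7. ∎

This covers generalized games with continuous payoffs $f_i$ and lsc constraint maps $K_i:X\rightrightarrows X_i$. Suppose that each $K_i(x)$ is nonempty with dense interior and that $F_i=\{x\mid x_i\in K_i(x)\}$ is closed. Put
$$P_i(x)=\begin{cases}\{y\in K_i(x)\mid f_i(y,x_{-i})>f_i(x)\}&\text{if }x\in F_i,\\ K_i(x)&\text{otherwise.}\end{cases}$$
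These values have dense interior, and $P_i$ is lsc off $F_i$. At $x\in F_i$, the strict inequality persists near $(x,y)$, so lower semicontinuity follows from that of $K_i$. Hence a generalized Nash equilibrium exists whenever these maps admit no improvement cycle. For finitely many players and $K_i\equiv X_i$, this is Kukushkin's existence theorem [10] for continuous payoffs.

## 5. Concluding remarks

The proof of Theorem 1.1 finds a cycle among finitely many improving points. Proposition 2.6 finds one through a countable set and a generic point, and this is what permits the improvements to move with the current point.

Some questions remain open. The exact class of parameter spaces has been determined only when all coordinates are replaced; we do not know whether arbitrary chain-Baire spaces can be used in Definition 2.1. The bound $N$ in Theorem 2.7(b) is not explicit. Finally, a rule changes the same coordinates throughout its domain. We therefore do not claim to recover results for discontinuous games, such as those in [11], whose assumptions let the deviating player vary within a neighborhood.

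## REFERENCES

[1] J. C. R. Alcantud, *Characterization of the existence of maximal elements of acyclic relations*, Econom. Theory, 19 (2002), pp. 407–416.

[2] T. C. Bergstrom, *Maximal elements of acyclic relations on compact sets*, J. Econom. Theory, 10 (1975), pp. 403–404.

[3] D. E. Campbell and M. Walker, *Maximal elements of weakly continuous relations*, J. Econom. Theory, 50 (1990), pp. 459–464.

[4] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, Boston, 2000.

[5] J. Cotrina and A. Svensson, *The finite intersection property for equilibrium problems*, J. Global Optim., 79 (2021), pp. 941–957; see also arXiv:2002.04769.

[6] T. Demuynck, P. J.-J. Herings, R. D. Saulle, and C. Seel, *The myopic stable set for social environments*, Econometrica, 87 (2019), pp. 111–138.

[7] P. Erdős, *Some remarks on set theory*, III, Michigan Math. J., 2 (1954), pp. 51–57.

[8] E. Kalai and D. Schmeidler, *An admissible set occurring in various bargaining situations*, J. Econom. Theory, 14 (1977), pp. 402–411.

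[9] P. Q. Khanh and N. H. Quan, *Versions of the Weierstrass theorem for bifunctions and solution existence in optimization*, SIAM J. Optim., 29 (2019), pp. 1502–1523.

[10] N. S. Kukushkin, *Nash equilibrium in compact-continuous games with a potential*, Internat. J. Game Theory, 40 (2011), pp. 387–392.

[11] N. S. Kukushkin, *Better response dynamics and Nash equilibrium in discontinuous games*, J. Math. Econom., 74 (2018), pp. 68–78.

[12] D. T. Luc, E. Sarabi, and A. Soubeyran, *Existence of solutions in variational relation problems without convexity*, J. Math. Anal. Appl., 364 (2010), pp. 544–555.

[13] R. Nessah and G. Tian, *Existence of solution of minimax inequalities, equilibria in games and fixed points without convexity and compactness assumptions*, J. Optim. Theory Appl., 157 (2013), pp. 75–95.

[14] J. C. Oxtoby, *Measure and Category*, 2nd ed., Springer, New York, 1980.

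[15] F. Quartieri, *Existence of Maximals via Right Traces*, MPRA Paper 107189, 2021.

[16] P. Simon, *Covering of a space by nowhere dense sets*, Comment. Math. Univ. Carolin., 18 (1977), pp. 755–761.

[17] G. Tian and J. Zhou, *Transfer method for characterizing the existence of maximal elements of binary relations on compact or noncompact sets*, SIAM J. Optim., 2 (1992), pp. 360–375.

[18] M. Walker, *On the existence of maximal elements*, J. Econom. Theory, 16 (1977), pp. 470–474.

[19] A. D. Wallace, *A fixed-point theorem*, Bull. Amer. Math. Soc., 51 (1945), pp. 413–416.
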